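\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Regularity Threshold for Almost Revealing Prices\\
in an Infinite-Dimensional Insider Trading Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-period Kyle game with a continuum of Arrow--Debreu securities introduced by \citet{KT}. Fix a prior, a nondegenerate family of payoff densities bounded in $C^\delta$ with $\delta>1/2$, and a positive $C^\delta$ noise intensity. Can an arbitrarily small perturbation of the payoffs, observed by the insider, produce an equilibrium whose prices are arbitrarily close to the true payoffs? When perturbations are measured by a concave modulus of continuity $\omega$ with $h^\delta=o(\omega(h))$, we prove that the answer is yes if and only if $\int_0^1\omega(h)h^{-3/2}dh=\infty$. On the H\"older scale, this means an exponent of at most $1/2$. The revealing equilibrium is pure and continuous, and the insider's profit stays bounded as the pricing error vanishes; we do not claim that it is unique. The impossibility half covers all equilibria, including mixed ones.
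\end{abstract}

\section{Introduction}

In the single auction of \citet{Kyle}, prices reveal half of the variance of the insider's information. \citet{MT} have shown that this Gaussian model has no other equilibrium, and the same fraction appears in the linear equilibrium with finitely many Gaussian assets (\citealp{CK,GMBB}). The usual routes to full revelation are continuous trading (\citealp{Back,BCEL}) and competition among informed traders (e.g., \citealp{LOP}). A monopolist who trades once is expected to conceal a substantial part of what he knows (see also \citealp{LM}).

\citet{KT} take the single auction to a continuum of Arrow--Debreu securities, where the insider may know anything about the distribution of the future state. Information efficiency is one of their central questions, and they argue that it does not depend on the payoff specification. This raises a basic issue. Is concealment a robust feature of the infinite-dimensional game, or can details of the payoffs too small to measure overturn it?

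In this paper, we show that the answer is decided by an integral test. Start from any nondegenerate family of payoff densities that is bounded in $C^\delta$, $\delta>1/2$, with any prior and any positive $C^\delta$ noise intensity. Perturb the densities slightly, and let the insider observe the perturbation. Measure its size, uniformly over signals, in the norm given by a concave modulus $\omega$ with $h^\delta=o(\omega(h))$. If
\begin{equation}\label{eq:test}
\int_0^1\frac{\omega(h)}{h^{3/2}}\,dh=\infty,
\end{equation}
then some arbitrarily small perturbation has an exact, pure and continuous equilibrium in which the expected maximal pricing error over all securities is arbitrarily small. The noise traders' expected loss stays bounded along these perturbations. If the integral converges, then the pricing error is bounded away from zero over all equilibria of all sufficiently small perturbations. This is Theorem~\ref{thm:main}.

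Concealment is therefore robust in $C^\beta$ for $\beta>1/2$, while markets with an almost revealing equilibrium approximate every such family in $C^{1/2}$, and hence uniformly. The integral in \eqref{eq:test} is the one in Bernstein's theorem on absolutely convergent Fourier series (\citealp[Ch.~VI]{Zygmund}). It appears because independent trading opportunities contribute to profit through the sum of their sizes, and to payoff variance through the sum of their squared sizes. With unboundedly many assets, a negligible part of the payoff can dominate the insider's incentives.

Two issues arise in the proof. The first is existence. We need an exact equilibrium with many assets, non-Gaussian payoffs and unrestricted orders. \citet{CE} treat one asset with a binary payoff, and \citet{KL} treat one asset with bounded orders. We prove existence in any finite dimension for every compactly supported prior with a density. We do not use the whitening reduction or the scalar equilibrium equation of \citet{KT}.

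The second issue is that we have no formula for this equilibrium. We control it through imitation constraints and a localized form of the market maker's zero-profit condition. The perturbation adds many small oscillations whose signs the insider knows. With small probability their amplitude is much larger than usual, and this creates a ladder of types. To avoid being imitated, each rung must trade less than the rung above it. The typical insider, at the bottom, can escape this constraint only by taking a very large position that would be costly for the higher rungs. That position reveals his original signal.

The economic ingredients have antecedents. Distortion to deter imitation is the logic of \citet{Riley}, and the large position resembles the warranty of \citet{Grossman}. In the competitive model of \citet{GS}, \citet{PV} obtain almost revealing equilibria from discontinuous price functions. Here the insider is strategic, submits market orders, and faces a smooth pricing rule. Convexity of the value function, conditional replicas, and the identity between insider profit and noise-trader loss are used for one asset by \citet{MT}.

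Section~\ref{sec:model} describes the model, and Section~\ref{sec:profit} bounds the insider's profit. Section~\ref{sec:exist} proves existence in finite dimensions. Section~\ref{sec:reveal} constructs and analyzes the revealing market. Section~\ref{sec:discovery} proves the main theorem and discusses options. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection{The Trading Game}

We follow \citet{KT}, with the state interval normalized to $[0,1]$. A \emph{market} consists of a signal space $S$ (a Borel subset of a Polish space), a prior $\pi_0$, and a Borel map $s\mapsto\eta(\cdot,s)$ into the continuous probability densities on $[0,1]$.

A risk-neutral insider observes $s$ and submits a portfolio $W$ of Arrow--Debreu securities. The market maker sees the order flow $W(x)\,dx+\sigma(x)\,dB_x$, where $B$ is an independent Brownian motion indexed by the state. Given the insider's strategy, he quotes
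\[
P(x)=\E[\eta(x,s)\mid\text{order flow}].
\]
The insider takes this rule as given and maximizes the expectation of $\int_0^1(\eta(x,s)-P(x))W(x)\,dx$. By the Cameron--Martin theorem, every strategy gives the order flow a law equivalent to that of the noise. Bayes' rule therefore determines prices after every deviation.

\subsection{Mathematical Assumptions}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. We write
\[
\|f\|_\omega=\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}.
\]
For $\omega(h)=h^\delta$, this is the norm $\|f\|_\delta$ of $C^\delta$.

\begin{assumption}\label{ass}
Fix $\delta\in(1/2,1]$.

(i) The noise intensity $\sigma$ is positive and lies in $C^\delta$. Portfolios lie in $C^\delta$.

(ii) The reference market $(S,\pi_0,\eta)$ satisfies $\sup_s\|\eta(\cdot,s)\|_\delta<\infty$, and $s\mapsto\eta(\cdot,s)$ is not almost surely constant.

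(iii) The modulus $\omega$ satisfies $h^\delta/\omega(h)\to0$ as $h\to0$.
\end{assumption}

By (iii), bounded subsets of $C^\delta$ are totally bounded for $\|\cdot\|_\omega$, and multiplication by $\sigma$ or $1/\sigma$ is bounded for this norm.

\begin{definition}
An \textbf{equilibrium} is a joint law of $(s,W)$, with first marginal $\pi_0$, under which $W$ is almost surely optimal for $s$ against the induced prices. It is \textbf{regular} if $W=W^*(\cdot,s)$ for a continuous map $W^*\colon S\to C^\delta$ that is optimal at every $s$.
\end{definition}

Regular equilibria are those of \citet{KT}. General equilibria allow the insider to randomize.

\begin{definition}
An \textbf{$\varepsilon$-perturbation} of the reference market is a market $(\widehat S,\widehat\pi_0,\widehat\eta)$, with the same noise, together with a Borel map $\hat s\mapsto s$ that carries $\widehat\pi_0$ to $\pi_0$ and satisfies
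\[
\|\widehat\eta(\cdot,\hat s)-\eta(\cdot,s)\|_\omega\le\varepsilon
\qquad\text{for every }\hat s\in\widehat S.
\]
\end{definition}

The insider thus keeps his original signal and may learn some further details. These never move the payoff density by more than $\varepsilon$.

\subsection{Normalization}

In $H=L^2[0,1]$, put $V=\sigma\eta(\cdot,s)$, $\Theta=W/\sigma$ and $Q=\sigma P$. After dividing the order flow by $\sigma$, the market maker observes
\[
Y=\Theta+Z,
\]
where $Z$ is white noise: its coordinates in an orthonormal basis are independent standard normals, independent of $(V,\Theta)$. The price is $Q=Q(Y)=\E[V\mid Y]$, and the realized profit is $\ip{\Theta}{V-Q}$.

This normalized game makes sense for a bounded $V$ in any separable Hilbert space, including a Euclidean space. Adding a fixed vector to $V$ does not change its equilibria. We write $|\cdot|$ for the Hilbert norm, $\Var(V)=\E|V-\E V|^2$, and $D>0$ for the diameter of the support of $V$.

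\section{The Insider's Profit}\label{sec:profit}

Let $\overline Q(\theta)=\E Q(\theta+Z)$ be the expected price after the order $\theta$, and define the value function
\[
u(v)=\sup_\theta\ \ip{\theta}{v-\overline Q(\theta)}.
\]
It is convex and nonnegative. Any type can copy the order of another, so in equilibrium, almost surely,
\begin{equation}\label{eq:subgrad}
u(v)\ge u(V)+\ip{\Theta}{v-V}\ge\ip{\Theta}{v-V}
\qquad\text{for all }v.
\end{equation}

\begin{lemma}\label{lem:lower}
The map $\overline Q$ is $D/2$-Lipschitz, and $\E u(V)\ge\Var(V)/(2D)$.
\end{lemma}

\begin{proof}
The laws of $\theta+Z$ and $\theta'+Z$ are within $|\theta-\theta'|/2$ in total variation, and $Q$ takes values in a set of diameter $D$. This gives the first claim. In particular, $u$ is unchanged if orders are restricted to a dense set, such as $C^\delta$. Moreover,
\[
u(v)\ge\sup_\theta\bigl\{\ip{\theta}{v-\overline Q(0)}-D|\theta|^2/2\bigr\}
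=|v-\overline Q(0)|^2/(2D).
\]
Taking expectations gives the second claim.
\end{proof}

The next identity equates the insider's profit with the noise traders' loss. It requires no moment condition on orders.

\begin{lemma}\label{lem:account}
Let $H$ be a finite or countable orthogonal sum of nonzero finite-dimensional spaces $H_j$, and write $f_{(j)}$ for the components of $f$. Suppose that $|V_{(j)}|\le M_j$, where $M_j>0$ and $\sum_jM_j\sqrt{\dim H_j}<\infty$. Then, in every equilibrium,
\[
\E u(V)=\sum_j\E\ip{Z_{(j)}}{Q_{(j)}-V_{(j)}}.
\]
\end{lemma}

\begin{proof}
Put $\|y\|_-=\sum_jM_j|y_{(j)}|$. Then $\|\Theta\|_-<\infty$, $\E\|Z\|_-<\infty$, and the blockwise pairing satisfies $|\ip{y}{V-Q}|\le2\|y\|_-$. The map $G_R(y)=y\min\{1,R/\|y\|_-\}$ is bounded and $2$-Lipschitz for this norm. Since $\E\ip{G_R(Y)}{V-Q}=0$,
\[
\E\bigl[u(V)\min\{1,R/\|\Theta\|_-\}\bigr]
=\E\ip{G_R(\Theta)-G_R(Y)}{V-Q}.
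\]
Let $R\to\infty$. Monotone convergence applies on the left. The integrand on the right is dominated by $4\|Z\|_-$ and tends to $\ip{Z}{Q-V}$.
\end{proof}

\section{Equilibrium}\label{sec:exist}

\begin{theorem}\label{thm:exist}
Let $V$ have a compactly supported, absolutely continuous law $\mu$ on $\R^d$, invariant under a finite (possibly trivial) group $\Gamma$ of orthogonal maps.

(i) The normalized game has an equilibrium in which the law of $(V,\Theta)$ is invariant under the diagonal action of $\Gamma$.

(ii) In every equilibrium, $\Theta=\nabla u(V)$ almost surely. On a Borel set of full $\mu$-measure, $\nabla u$ is defined, continuous, and optimal at every point.
\end{theorem}

\begin{proof}
Let $\phi$ be the standard normal density on $\R^d$. A law $\nu$ on $\supp\mu\times\R^d$ induces the price
\[
Q_\nu(y)=\frac{\int v\,\phi(y-\theta)\,\nu(dv,d\theta)}{\int\phi(y-\theta)\,\nu(dv,d\theta)}.
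\]
If $\nu_k\to\nu$ weakly, then $Q_{\nu_k}\to Q_\nu$ pointwise and boundedly. By Lemma~\ref{lem:lower}, $\overline Q_{\nu_k}\to\overline Q_\nu$ locally uniformly.

\emph{Step 1: Bounded orders.}
Let $\mathcal M_R$ be the compact convex set of invariant laws on $\supp\mu\times\{|\theta|\le R\}$ with first marginal $\mu$. Assign to $\nu\in\mathcal M_R$ the set of maximizers over $\nu'\in\mathcal M_R$ of $\int\ip{\theta}{v-\overline Q_\nu(\theta)}\,d\nu'$. This correspondence has nonempty convex values and a closed graph. It therefore has a fixed point $\nu_R$ (\citealp{Glicksberg}).

Let $u_R$ be the value function against $Q_{\nu_R}$ with orders restricted to $|\theta|\le R$. Take a Borel selection of pointwise maximizers and average the resulting law over $\Gamma$. This gives an element of $\mathcal M_R$ with value $\int u_R\,d\mu$. Hence $\theta$ attains $u_R(v)$ at every $(v,\theta)\in\supp\nu_R$.

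\emph{Step 2: Tightness.}
Orders are bounded and $\E\ip{Y}{V-Q}=0$, so
\[
\int u_R\,d\mu=\E\ip{Z}{Q-V}\le D\sqrt d.
\]
For $(v,\theta)\in\supp\nu_R$, imitation and $u_R\ge0$ give $u_R(v')\ge\ip{\theta}{v'-v}_+$. Thus
\[
|\theta|\,\min_{|e|=1}\int\ip{e}{v'-v}_+\,\mu(dv')\le D\sqrt d.
\]
The minimum is positive when $v$ is interior to the convex hull of $\supp\mu$. The boundary of this hull is $\mu$-null, so $(\nu_R)$ is tight.

\emph{Step 3: The limit.}
Let $\nu$ be a weak limit along a sequence $R\to\infty$. It is invariant, and every point of $\supp\nu$ is a limit of points of $\supp\nu_R$. By locally uniform convergence of expected prices, the optimality inequality against each fixed order passes to the limit. This proves (i).

\emph{Step 4: Purity.}
In any equilibrium, the convex function $u$ is finite $\mu$-almost everywhere, hence on the interior of the hull. There it is differentiable Lebesgue-almost everywhere, and its gradient is continuous on the set where it exists (\citealp[Theorem~25.5]{Rockafellar}). By \eqref{eq:subgrad}, $\Theta$ is a subgradient of $u$ at $V$. This proves (ii).
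\end{proof}

\section{A Revealing Market}\label{sec:reveal}

We now construct a prior on a Euclidean space $E\oplus\R^n$. The \emph{coarse} component in $E$ carries the original information, and the \emph{fine} component in $\R^n$ carries the oscillations. Superscripts $c$ and $f$ denote these components. In this section, $V_j$, $\Theta_j$, $Y_j$ and $Z_j$ are fine coordinates.

\subsection{Construction}

\paragraph{Universal Constants}
Let $\kappa=1/40$ and $\Psi(z)=\E(\mathcal N+z)_+$, where $\mathcal N$ is standard normal. Since $\Psi(\kappa-t)/\Psi(2\kappa-t)\to0$ as $t\to\infty$, we may fix $t>0$ for which this ratio is at most $1/4$. Put
\[
\Psi_0=\Psi(2\kappa-t),\quad
c_0=\min\Bigl\{\frac1{20},\frac{\Psi_0\tanh^2(\kappa t)}4\Bigr\},\quad
A=\frac{20}{c_0},\quad
K=1+\Bigl\lceil\frac4{c_0}\Bigr\rceil.
\]

\paragraph{Coarse Payoffs}
Let $v_1,\dots,v_I\in E$, $I\ge2$, be distinct points with probabilities $\pi_i>0$, all orthogonal to a unit vector $e\in E$. For $\tau>0$, put
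\[
b_i=v_i+\tau|v_i|^2e,\qquad N_i=\frac{2\tau v_i-e}{|2\tau v_i-e|}.
\]
The $N_i$ are distinct, and $\ip{2\tau v_i-e}{b_k-b_i}=-\tau|v_k-v_i|^2$. Let $B_i$ be the closed ball of radius $a$ centered at $o_i=b_i-aN_i$, and let $\mathcal C$ be the convex hull of these balls. We take $a>0$ small enough that
\begin{equation}\label{eq:expose}
\ip{N_i}{b-b_i}\le0\quad(b\in\mathcal C),
\qquad\text{and hence}\qquad
\ip{N_i}{o_k-b_i}\le-a\quad(1\le k\le I).
\end{equation}
Define a norm on $E$ and two constants by
\[
\|\theta\|_*=\sup_{b,b'\in\mathcal C}\ip{\theta}{b-b'},\qquad
\gamma=\E\|Z^c\|_*,\qquad \Lambda=120\gamma.
\]
Finally, fix $p\in(0,1)$. We call all of these objects the \emph{coarse data}.

\paragraph{Fine Payoffs}
Let $\rho>0$ be small. Choose positive weights $w_1,\dots,w_n$ and a number $\zeta$ with
\begin{equation}\label{eq:adm}
\sum_jw_j=1,\qquad |w|^2=\sum_jw_j^2\le\rho^{4K},\qquad
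0<\zeta\le\rho^{K+1}\min_jw_j.
\end{equation}
Draw independently a class $i$ with law $(\pi_i)$, uniform signs $\xi\in\{-1,1\}^n$, and a level $\ell\in\{0,\dots,K\}$ with $\Pb(\ell=k)=\rho^k$ for $k\ge1$. Put $\lambda_k=\Lambda(A/\rho)^k$.

If $\ell\ge1$, set $b=o_i$. If $\ell=0$, set $b=b_i$ with probability $1-p$, and otherwise draw $b$ uniformly from $B_i$. Types with $\ell=0$ and $b=b_i$ are called \emph{exposed}. The payoff is
\[
V=V^0+\zeta U,\qquad V^0=(b,\lambda_\ell\,w\xi),
\]
where $w\xi=(w_j\xi_j)_j$ and $U$ is independent and uniform on the unit ball of $E\oplus\R^n$.

The law of $V$ has a density and compact support, and it is invariant under sign changes of the fine coordinates. We call an equilibrium \emph{symmetric} if the law of $(V,\Theta)$ has the same invariance. One exists by Theorem~\ref{thm:exist}.

\begin{theorem}\label{thm:reveal}
There is $\rho_0>0$, depending only on the coarse data, with the following property. If $\rho<\rho_0$ and \eqref{eq:adm} holds, then in every symmetric equilibrium $\E u(V)\le240A^K\gamma$, and some Borel function $\hat\imath$ satisfies
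\[
\Pb(\hat\imath(Y)\ne i)\le5p.
\]
\end{theorem}

The rest of this section proves the theorem. Fix a symmetric equilibrium. Constants $C$ and $O(\cdot)$ may depend on the coarse data, but not on $\rho$, $n$, $w$, $\zeta$ or the equilibrium. All statements are for sufficiently small $\rho$.

Define the \emph{fine volume} of an order by $r(\theta)=\sum_jw_j|\theta_j|$, and abbreviate $r=r(\Theta)$. By \eqref{eq:adm},
\begin{equation}\label{eq:blur}
\zeta|\theta|\le C\rho^{K+1}\bigl(\|\theta^c\|_*+r(\theta)\bigr),
\qquad V_j=(1+O(\rho))\lambda_\ell w_j\xi_j.
\end{equation}

\subsection{The Market Maker's Inference}

Primes denote a \emph{replica}: a copy of all the random variables, drawn independently from their conditional law given $Y$. The original and the replica are exchangeable, $\Theta+Z=\Theta'+Z'$, and the conditional mean of $V'$ given the unprimed variables is $Q$.

By symmetry, $u$ is even in each fine coordinate. Since $u$ is convex and $\Theta=\nabla u(V)$, we have $\Theta_j=m_j\xi_j$ with $m_j\ge0$. Moreover, $\Theta^c$ and $(m_j)$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $i,\ell,b,V^c,|V_1|,\dots,|V_n|$. The signs are independent of $\mathcal G$, so $\E[\xi_j\mid\mathcal G,Y]=\tanh(m_jY_j)$. Therefore
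\begin{equation}\label{eq:q}
\E[\ip{\Theta'^f}{V^f}\mid\mathcal G,\mathcal G',Y]\ge(1-C\rho)\lambda_\ell\,q,
\qquad
q=\sum_jw_jm_j'\tanh(m_jY_j)\tanh(m_j'Y_j).
\end{equation}
Every summand of $q$ is nonnegative. The next lemma says that appreciable fine volume moves prices, however it is spread across the assets.

\begin{lemma}\label{lem:detect}
$\Pb(r\ge1/10,\ q<c_0)=O(\rho^{4K})$.
\end{lemma}

\begin{proof}
Put $\alpha_j=\one_{\{m_j\ge2\kappa\}}(|Y_j|-t)_+$ and $\beta_j=(|Z_j'|+\kappa-t)_+$. If $\alpha_j>\beta_j$, then $m_j\ge2\kappa$ and $|Y_j|>t$. Since $|Y_j|\le m_j'+|Z_j'|$, we then also have $0<\alpha_j-\beta_j\le m_j'-\kappa$. It follows that
\[
q\ge\tanh^2(\kappa t)\sum_jw_j(\alpha_j-\beta_j).
\]
Convexity of $\Psi$ and the choice of $t$ give $\Psi(m-t)\ge\Psi_0m/(2\kappa)$ for $m\ge2\kappa$. Thus, when $r\ge1/10=4\kappa$,
\[
\E\Bigl[\sum_jw_j\alpha_j\Bigm|\Theta\Bigr]\ge\Psi_0\frac{r-2\kappa}{2\kappa}\ge\Psi_0.
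\]
Also, $\E\sum_jw_j\beta_j\le2\Psi(\kappa-t)\le\Psi_0/2$.

Given $\Theta$, the $\alpha_j$ are $1$-Lipschitz functions of independent standard normals. Unconditionally, the same holds for the $\beta_j$. The corresponding variances of the two weighted sums are therefore at most $|w|^2$. Apply Chebyshev's inequality to each sum with deviation $\Psi_0/8$.
\end{proof}

For $k\ge1$, let $U_k=\E[u(V)\mid\ell=k]/\lambda_k$ be the profit of level $k$ per unit of amplitude.

\begin{lemma}\label{lem:total}
$\E u(V)\le2\Lambda A^K$. In particular, $U_k\le2A^{K-k}$ for $1\le k\le K$.
\end{lemma}

\begin{proof}
For small $\rho$, $|\ip{\theta}{V^c-Q^c}|\le2\|\theta\|_*$ for all $\theta\in E$. Lemma~\ref{lem:account} gives
\[
\E u(V)\le2\gamma+\E\ip{Z^f}{V'^f}\le2\gamma+(1+C\rho)\E[\lambda_{\ell'}r(Z)].
\]
The variable $r(Z)$ has mean less than one and variance at most $|w|^2$. Hence
\[
\E[\lambda_{\ell'}r(Z)]\le\E\lambda_\ell+\lambda_K|w|\le\Lambda\sum_{k=0}^KA^k+O(\rho).
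\]
The claims follow from $A\ge400$ and $\rho^k\lambda_k=\Lambda A^k$.
\end{proof}

\subsection{The Insider's Portfolio Choice}

For $\theta,b\in E$, let $\varphi_i(\theta,b)$ be the average of $\ip{\theta}{\beta-b}_+$ over $\beta\in B_i$.

\begin{lemma}[Imitation]\label{lem:imitate}
The following hold almost surely.

(i) If $\ell<k\le K$, then $r\le(1+C\rho)(U_k+\|\Theta^c\|_*/\lambda_k)$.

(ii) $\varphi_i(\Theta^c,b)\le C+(\lambda_\ell-\Lambda)r+C\rho(\|\Theta^c\|_*+r)$.

(iii) There is a constant $C_1$ such that $\|\Theta^c\|_*\le C_1\lambda_\ell$ whenever $1\le\ell<K$.
\end{lemma}

\begin{proof}
By \eqref{eq:subgrad} and \eqref{eq:blur},
\begin{equation}\label{eq:imitate}
\ip{\Theta}{v-V^0}\le u(v)+C\rho(\|\Theta^c\|_*+r)\qquad\text{for all }v.
\end{equation}
Jensen's inequality gives $u(V^0)\le\E[u(V)\mid i,\ell,b,\xi]$, and $u(V^0)$ does not depend on $\xi$. Also, $\ip{\Theta^f}{w\xi}=r$.

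(i) Some center $o$ satisfies $u(o,\lambda_kw\xi)\le\lambda_kU_k$ for all $\xi$. Take $v=(o,\lambda_kw\xi)$ in \eqref{eq:imitate}. The left side is at least $(\lambda_k-\lambda_\ell)r-\|\Theta^c\|_*$, and $\lambda_\ell\le\rho\lambda_k$.

(ii) Taking $v=(\beta,\Lambda w\xi)$ gives
\[
\ip{\Theta^c}{\beta-b}\le u(\beta,\Lambda w\xi)+(\lambda_\ell-\Lambda)r+C\rho(\|\Theta^c\|_*+r).
\]
The right side is nonnegative, so it also bounds the positive part of the left side. The average of $u(\beta,\Lambda w\xi)$ over $B_i$ is at most $\E u(V)/(p\pi_i\Pb(\ell=0))$, which is bounded by Lemma~\ref{lem:total}.

(iii) Here $b$ is the center of $B_i$, so $\varphi_i(\Theta^c,b)\ge\|\Theta^c\|_*/C$. By (ii), $\|\Theta^c\|_*\le C(1+\lambda_\ell r)$. Substituting in (i) with $k=\ell+1$ gives $r\le C+C\rho r$. Thus $r\le C$, and the claim follows.
\end{proof}

An exposed type can protect himself against the higher levels by betting in the direction $N_i$.

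\begin{lemma}\label{lem:guarantee}
Every exposed type has $u(V)\ge0.3\Lambda$.
\end{lemma}

\begin{proof}
Let $\bar\xi_j(y)=\E[\xi_j\one_{\{\ell=0\}}\mid Y=y]$. By symmetry, this function is odd in $y_j$. It is also bounded by one.

Fix an exposed type with class $i$ and signs $\xi$, and consider the order $\theta=(\lambda_KN_i/a,\,\xi)$. By \eqref{eq:expose}, any type of positive level, with unblurred payoff $\tilde v$, satisfies
\[
\ip{\theta}{\tilde v}\le\ip{\theta^c}{b_i}-\lambda_K+\lambda_K=\ip{\theta^c}{b_i}.
\]
A type of level zero with signs $\tilde\xi$ satisfies $\ip{\theta}{\tilde v}\le\ip{\theta^c}{b_i}+\Lambda\sum_jw_j\xi_j\tilde\xi_j$. For the type we fixed, $\ip{\theta}{V^0}=\ip{\theta^c}{b_i}+\Lambda$. Since $\zeta|\theta|=O(\rho)$ by \eqref{eq:blur}, averaging over the posterior and the noise gives
\[
u(V)\ge\Lambda-\Lambda\sum_jw_j\xi_j\,\E\bar\xi_j(\theta+Z)-O(\rho).
\]
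An odd function $f$ with $|f|\le1$ satisfies $\E f(1+\mathcal N)\le\Pb(|\mathcal N|\le1)<0.69$. Apply this to each $j$, conditionally on the other coordinates of $Z$.
\end{proof}

\subsection{Revelation}

Types can transfer profit to one another through coarse positions. We bound these transfers by applying the zero-profit condition to orders of limited size. For $T>0$ and $0\le k<K$, put
\[
g(\theta)=\min\{1,(2-\|\theta\|_*/T)_+\},\qquad
\chi=g(\Theta^c)\one_{\{\ell\le k\}}.
\]

\begin{lemma}[Local Zero-Profit Condition]\label{lem:local}
We have
\[
\E[\chi u(V)]\le R(T)+8T\rho^{k+1}+(1+C\rho)\E[\chi\lambda_\ell r]-(1-C\rho)\E[\chi'\lambda_\ell q],
\]
where $C$ does not depend on $T$, and
\[
R(T)=6\min\Bigl\{\gamma,\ \gamma\,\Pb(\|\Theta^c\|_*\le3T)+\E\bigl[\|Z^c\|_*\one_{\{\|Z^c\|_*>T\}}\bigr]\Bigr\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:imitate}(i), orders are bounded on $\{\chi>0\}$. Split $\E[\chi u(V)]=\E[\chi\ip{\Theta}{V-Q}]$ into its coarse and fine parts.

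The map $G(\theta)=g(\theta)\theta$ is $3$-Lipschitz for $\|\cdot\|_*$ and vanishes where $\|\theta\|_*\ge2T$. Since $\E\ip{G(Y^c)}{V^c-Q^c}=0$,
\[
\E\ip{G(\Theta^c)}{V^c-Q^c}
\le6\,\E\bigl[\|Z^c\|_*\one_{\{\min(\|\Theta^c\|_*,\|Y^c\|_*)\le2T\}}\bigr]\le R(T).
\]
The last step uses the independence of $\Theta$ and $Z$. Removing the types with $\ell>k$ changes the left side by at most $4T\,\Pb(\ell>k)\le8T\rho^{k+1}$. This bounds the coarse part.

By exchangeability, the fine part equals
\[
\E[\chi\ip{\Theta^f}{V^f-V'^f}]=\E[\chi\ip{\Theta^f}{V^f}]-\E[\chi'\ip{\Theta'^f}{V^f}].
\]
Now apply \eqref{eq:blur} and \eqref{eq:q}, noting that $\chi'$ is $\mathcal G'$-measurable.
\end{proof}

Each level's volume is capped by the unit profit of the level above. Its own unit profit falls short of its volume, because that volume moves prices. These losses accumulate down the ladder.

\begin{lemma}\label{lem:descent}
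$U_1\le1/8$.
\end{lemma}

\begin{proof}
Fix $1\le k<K$ and take $T=2C_1\lambda_k$. By Lemma~\ref{lem:imitate}, $\chi=1$ on $\{\ell=k\}$, and $r\le U_{k+1}+O(\rho)$ on $\{\chi>0\}$. Since $\Theta'^c=\Theta^c+Z^c-Z'^c$, Markov's inequality for second moments gives
\[
\Pb(\ell=k,\ \chi'\ne1)\le\Pb(\ell'>k)+\Pb(\|Z^c\|_*+\|Z'^c\|_*>T/2)
\le2\rho^{k+1}+C\rho^{2k}.
\]
Together with Lemma~\ref{lem:detect}, this shows that
\[
\E\bigl[r-\chi'\min\{q,c_0\}\bigm|\ell=k\bigr]\le\max\{1/10,\ U_{k+1}-c_0\}+O(\rho).
\]
In Lemma~\ref{lem:local}, the left side is at least $\Lambda A^kU_k$, and $T\rho^{k+1}=O(\rho)$. The levels below $k$ contribute at most $2\Lambda A^{k-1}(U_{k+1}+O(\rho))$ to $\E[\chi\lambda_\ell r]$. In the last term, we keep only $\ell=k$ and replace $q$ by $\min\{q,c_0\}$. Dividing by $\Lambda A^k$ and using $R(T)\le\Lambda$ gives
\[
U_k\le\max\{1/10,\ U_{k+1}-c_0\}+\frac{2U_{k+1}+1}{A}+O(\rho).
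\]
If $U_{k+1}\le2$, the last two terms sum to at most $c_0/2$, and so
\[
U_k\le\max\{1/8,\ U_{k+1}-c_0/2\}.
\]
Start from $U_K\le2$ and iterate $K-1\ge4/c_0$ times.
\end{proof}

With a moderate coarse position, an exposed type can thus gain at most about $\Lambda/8$ on the fine assets. He must earn $0.3\Lambda$, and moderate coarse positions cannot supply the difference to most types.

\begin{proof}[Proof of Theorem~\ref{thm:reveal}]
The profit bound is Lemma~\ref{lem:total}.

\emph{Step 1: Coarse orders are large.}
Apply Lemma~\ref{lem:local} with $k=0$, holding $T$ fixed as $\rho\to0$. By Lemmas~\ref{lem:imitate}(i) and~\ref{lem:descent}, $r\le1/8+o(1)$ on $\{\chi>0\}$. By Lemma~\ref{lem:guarantee}, $\E[\chi u(V)]\ge0.3\Lambda(\E\chi-p)$. Hence
\[
0.3\Lambda(\E\chi-p)\le R(T)+0.15\Lambda\,\E\chi+o(1).
\]
Let $\alpha(T)=\limsup_{\rho\to0}\sup\Pb(\|\Theta^c\|_*\le T)$, where the supremum is over all choices satisfying \eqref{eq:adm} and all symmetric equilibria. We have $\E\chi\ge\Pb(\|\Theta^c\|_*\le T)-2\rho$ and $\Lambda=120\gamma$, so
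\[
3\alpha(T)\le6p+\alpha(3T)+\gamma^{-1}\E\bigl[\|Z^c\|_*\one_{\{\|Z^c\|_*>T\}}\bigr].
\]
The function $\alpha$ is nondecreasing and bounded. Letting $T\to\infty$ shows that $\alpha(T)\le3p$ for every $T$.

\emph{Step 2: Large orders point in a revealing direction.}
Put $\nu=\frac14\min_{i\ne k}|N_i-N_k|$, and let $O_i$ be the open cone of nonzero $\theta\in E$ with $\bigl|\theta/|\theta|-N_i\bigr|<\nu$. The function $\varphi_i(\cdot,b_i)$ is continuous and positively homogeneous. It vanishes only on the ray through $N_i$, the outer normal of $B_i$ at $b_i$. Therefore $\varphi_i(\theta,b_i)\ge\|\theta\|_*/C$ outside $O_i$.

For an exposed type, parts (i) and (ii) of Lemma~\ref{lem:imitate} give $\varphi_i(\Theta^c,b_i)\le C+C\rho\|\Theta^c\|_*$. Thus there is a constant $C_2$ such that an exposed type with $\|\Theta^c\|_*>C_2$ has $\Theta^c\in O_i$.

\emph{Step 3: The market maker reads the direction.}
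Let $\hat\imath(Y)$ index the $N_k$ closest to $Y^c/|Y^c|$. We have
\[
\left|\frac{Y^c}{|Y^c|}-\frac{\Theta^c}{|\Theta^c|}\right|\le\frac{2|Z^c|}{|\Theta^c|}.
\]
Choose $T>C_2$, depending only on the coarse data, so large that
\[
\Pb\bigl(\|\Theta^c\|_*>T,\ 2|Z^c|\ge\nu|\Theta^c|\bigr)\le p/2.
\]
Outside this event, $\hat\imath(Y)=i$ for every exposed type with $\|\Theta^c\|_*>T$. The types that are not exposed have probability at most $p+2\rho$. By Step~1, the error probability is at most $p/2+p+3p+o(1)$, which is below $5p$ for small $\rho$.
\end{proof}

\section{Price Discovery}\label{sec:discovery}

We now return to Arrow--Debreu securities. Write $\omega_j=\omega(2^{-j})$. By monotonicity, \eqref{eq:test} is equivalent to $\sum_j2^{j/2}\omega_j=\infty$.

\subsection{Smooth Payoffs}

\begin{proposition}\label{prop:smooth}
Suppose that $\sum_j2^{j/2}\omega_j<\infty$ and $\|V\|_\omega\le M$ almost surely. In every equilibrium, the pricing error $\mathcal E=(\E|V-Q|^2)^{1/2}$ satisfies
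\[
\frac{\Var(V)}{4M}\le\sum_{j\ge0}2^{(j+1)/2}\min\{\mathcal E,\,2M\omega_j\}.
\]
For fixed $M$ and $\omega$, the right side tends to zero with $\mathcal E$.
\end{proposition}

\begin{proof}
Let $H_j$ be spanned by the Haar functions of the dyadic intervals of length $2^{-j}$, with the constant function added to $H_0$. Then
\begin{equation}\label{eq:haar}
\dim H_j\le2^{j+1},\qquad |f_{(j)}|\le\|f\|_\omega\,\omega_j.
\end{equation}
Lemma~\ref{lem:account} applies with $M_j=M\omega_j$. By the Cauchy--Schwarz inequality in each block, $\E u(V)$ is at most the displayed sum. Lemma~\ref{lem:lower} and $D\le2M$ give the lower bound. The last claim follows from dominated convergence.
\end{proof}

If the payoffs lie in an affine space of dimension $d$, the same two lemmas give $\mathcal E\ge\Var(V)/(2D\sqrt d)$. Almost revealing perturbations of a given market therefore require an unbounded number of assets.

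\subsection{Rough Payoffs}

When the series diverges, the fine payoffs of Section~\ref{sec:reveal} fit into an arbitrarily small ball.

\begin{lemma}\label{lem:rough}
Assume \eqref{eq:test}. Let $F\subset L^2[0,1]$ be a finite-dimensional subspace, and let $\varepsilon>0$. There are orthonormal $C^1$ functions $\psi_1,\dots,\psi_n$ orthogonal to $F$, and positive weights with sum one, such that $|w|\le\varepsilon$ and
\[
\Bigl\|\sum_kw_k\xi_k\psi_k\Bigr\|_\omega\le\varepsilon
\qquad\text{for all }\xi\in\{-1,1\}^n.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The functions.}
There is a compactly supported $C^1$ function $\psi$ whose dilates and translates $2^{j/2}\psi(2^jx-k)$ are orthonormal (\citealp{Daubechies}). Choose $j_0$ so that every dyadic interval $\Delta$ of length $2^{-j}$ contains the supports of $1+\dim F$ such functions of generation $j+j_0$. In their span, choose a unit vector $\psi_\Delta$ orthogonal to $F$. The $\psi_\Delta$ are orthonormal and supported in $\Delta$. They satisfy $\|\psi_\Delta\|_\infty\le C2^{j/2}$ and $\|\psi_\Delta'\|_\infty\le C2^{3j/2}$, with $C$ depending only on $\dim F$.

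\emph{Step 2: The amplitudes.}
Let $\bar\omega\le\omega$ be the piecewise linear interpolant of $\omega$ at the points $2^{-j}$, and let $d_j$ be its slope on $[2^{-j-1},2^{-j}]$. By concavity, $a_j=2^{-j}(d_j-d_{j-1})\ge0$ for $j\ge1$. Integrating the slopes gives
\[
\bar\omega(h)=d_0h+\sum_{j\ge1}a_j\min\{1,2^jh\}.
\]
In particular, $\sum_ja_j\le1$. Evaluating at $h=2^{-k}$ and summing gives
\[
\sum_k2^{k/2}\omega_k\le C\Bigl(d_0+\sum_j2^{j/2}a_j\Bigr).
\]
Hence $\Sigma_J=\sum_{j=1}^J2^{j/2}a_j\to\infty$.

\emph{Step 3: The weights.}
For intervals of length $2^{-j}$ with $1\le j\le J$ and $a_j>0$, put $w_\Delta=2^{-j/2}a_j/\Sigma_J$. These weights sum to one, and $|w|^2\le\Sigma_J^{-2}$. For any signs, generation $j$ contributes a function bounded by $Ca_j/\Sigma_J$, with Lipschitz constant at most $C2^ja_j/\Sigma_J$. By the formula for $\bar\omega$, the full sum has $\|\cdot\|_\omega$-norm at most $C/\Sigma_J$. Take $J$ large.
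\end{proof}

\subsection{Information Efficiency of Prices}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.

(i) Suppose that $\int_0^1\omega(h)h^{-3/2}dh=\infty$. For every $\varepsilon>0$, some $\varepsilon$-perturbation has a regular equilibrium with
\[
\E\sup_{x\in[0,1]}|P(x)-\widehat\eta(x,\hat s)|\le\varepsilon.
\]
The insider's ex ante profit in this equilibrium is bounded by a constant that does not depend on $\varepsilon$.

(ii) Suppose that $\int_0^1\omega(h)h^{-3/2}dh<\infty$. There is $\varepsilon_0>0$ such that every equilibrium of every $\varepsilon_0$-perturbation has
\[
\E\sup_{x\in[0,1]}|P(x)-\widehat\eta(x,\hat s)|\ge\varepsilon_0.
\]
In this case too, for every $\varepsilon>0$, some $\varepsilon$-perturbation has a regular equilibrium.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is small.

\emph{Step 1: The coarse data.}
By total boundedness, we can partition $S$ into finitely many Borel cells $S_i$ and choose distinct, strictly positive densities $f_i$ with $\|\eta(\cdot,s)-f_i\|_\omega\le\varepsilon/4$ on $S_i$. We take each $f_i$ to be a mixture of some $\eta(\cdot,s_i)$ and the uniform density, so that $\|f_i\|_\delta$ is bounded independently of $\varepsilon$. Discard the null cells and let $\pi_i=\pi_0(S_i)$. At least two cells remain. Put
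\[
\varepsilon_1=\min\Bigl\{\varepsilon/4,\ \min_{i,x}f_i(x)\Bigr\},\qquad v_i=\sigma(f_i-1).
\]
Choose a unit vector $e\in C^\delta$ orthogonal to $1/\sigma$ and to all the $v_i$. Let $E$ be the span of $e$ and the $v_i$. Then $E\subset C^\delta$ and $E\perp1/\sigma$. Choose $\tau$ and then $a$ so small that \eqref{eq:expose} holds and
\[
\|(b-v_i)/\sigma\|_\omega\le\varepsilon_1/3,\qquad
\|b-v_i\|_\delta\le1\qquad(b\in B_i).
\]
Choose $p$ with $10p\max_{i,k}\|f_i-f_k\|_\infty\le\varepsilon/2$.

\emph{Step 2: The perturbation.}
Assume \eqref{eq:test}, and fix $\rho<\rho_0$ as in Theorem~\ref{thm:reveal}. Apply Lemma~\ref{lem:rough} with $F$ spanned by $E$ and $1/\sigma$. It gives weights with $|w|^2\le\rho^{4K}$ and functions with
\[
\Bigl\|\frac{\lambda_K}{\sigma}\sum_jw_j\xi_j\psi_j\Bigr\|_\omega\le\varepsilon_1/3
\qquad\text{for all }\xi.
\]
Identify $\R^n$ with the span of the $\psi_j$. Choose $\zeta$ satisfying \eqref{eq:adm} and so small that $\|\zeta U/\sigma\|_\omega\le\varepsilon_1/3$ always. Let $V$ be the payoff of Section~\ref{sec:reveal}, and take a symmetric equilibrium.

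Let $\mathcal V_i$ be the support of $V$ given class $i$, intersected with the full-measure set of Theorem~\ref{thm:exist}(ii). Define
\[
\widehat S=\bigcup_iS_i\times\mathcal V_i,\qquad
\widehat\eta(\cdot,(s,v))=1+v/\sigma.
\]
Under $\widehat\pi_0$, draw $s$ from $\pi_0$, and then draw $v$ from the law of $V$ given the class of $s$. On $S_i\times\mathcal V_i$ we have $\|\widehat\eta-f_i\|_\omega\le\varepsilon_1$, so $\widehat\eta\ge0$. It integrates to one because $v\perp1/\sigma$. We have thus defined an $\varepsilon$-perturbation, whose normalized payoff is $\sigma+V$.

\emph{Step 3: The equilibrium.}
Put $W^*(\cdot,(s,v))=\sigma\nabla u(v)$. This is a continuous map into a finite-dimensional subspace of $C^\delta$. The normalized order flow orthogonal to $E\oplus\R^n$ is independent noise, so prices are those of the finite-dimensional game. The profit of any normalized order depends only on its projection onto $E\oplus\R^n$. Hence $W^*$ is a regular equilibrium.

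By Theorem~\ref{thm:reveal}, the replica's class satisfies $\Pb(i'\ne i)\le10p$. Jensen's inequality gives
\[
\E\|P-\widehat\eta\|_\infty\le\E\|\widehat\eta'-\widehat\eta\|_\infty
\le2\varepsilon_1+10p\max_{i,k}\|f_i-f_k\|_\infty\le\varepsilon.
\]
The set $\mathcal C$ is bounded in $C^\delta$ by some $M$ independent of $\varepsilon$. By \eqref{eq:haar} for the modulus $h^\delta$,
\[
\gamma\le2M\sum_j2^{-j\delta}\,2^{(j+1)/2}<\infty.
\]
The profit is at most $240A^K\gamma$, and $A$ and $K$ are universal. This proves (i).

\emph{Step 4: The convergent case.}
For $\varepsilon_0\le1$, the normalized payoffs of all $\varepsilon_0$-perturbations satisfy $\|V\|_\omega\le M$ with a common $M$. Their values of $\Var(V)^{1/2}$ are within $\|\sigma\|_\infty\varepsilon_0$ of the reference value, which is positive. For small $\varepsilon_0$, Proposition~\ref{prop:smooth} therefore bounds $\mathcal E$ away from zero, uniformly over perturbations and equilibria. Since $\mathcal E^2\le2M\|\sigma\|_\infty\E\|P-\widehat\eta\|_\infty$, the lower bound in (ii) follows after decreasing $\varepsilon_0$.

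For the existence claim in (ii), keep Step~1 and let $V$ be uniform on $B_i$ given class $i$, with no fine component. Apply Theorem~\ref{thm:exist} in $E$, and define $\widehat S$, $\widehat\eta$ and $W^*$ as above.
\end{proof}

The critical H\"older exponent $1/2$ belongs to case (i). A modulus that behaves like $h^{1/2}(\log(1/h))^{-\alpha}$ near zero belongs to case (i) exactly when $\alpha\le1$.

\paragraph{Invariance}
The reference payoffs can also be viewed as functions on $\widehat S$. We then have two payoff families on the same signal space, with the same prior and noise, at distance at most $\varepsilon$. One has an equilibrium with pricing error at most $\varepsilon$. For the other, Proposition~\ref{prop:smooth} with the modulus $h^\delta$ bounds the error of every equilibrium below, independently of $\varepsilon$. Thus the equilibrium law of the posterior cannot in general be independent of the payoff family, as the invariance argument of \citet{KT} requires.

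\paragraph{Options}
In the options specialization of \citet{KT}, noise falls on the underlying and on a strip of options, with puts below a strike $K_0$ and calls above it. The normalized payoff $V\in\R\oplus L^2[0,1]$ consists of the expected payoffs of these contracts, multiplied by their noise intensities. Moving the noise to options changes the conclusion.

\begin{corollary}
In the options specialization, fix the noise intensities, with $\sigma\in C^\delta$ positive across strikes and $\delta>1/2$. For every $v_0>0$ there is $\mathcal E_0>0$ such that every equilibrium of every market with $\Var(V)\ge v_0$ has $\mathcal E\ge\mathcal E_0$. No bound on the regularity of the densities is needed.
\end{corollary}

\begin{proof}
For any distribution on $[0,1]$, expected put and call payoffs are bounded by one and $1$-Lipschitz in the strike. Hence $V$ is bounded in $C^\delta$ on each side of $K_0$, uniformly over markets. Repeat the proof of Proposition~\ref{prop:smooth}, with one block for the underlying and a Haar system on each side of $K_0$.
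\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, one integral determines whether a monopolist insider's concealment survives small perturbations of the payoffs. It survives perturbations that are small in $C^\beta$ for $\beta>1/2$. At exponent $1/2$, every reference market is arbitrarily close to one with an equilibrium that prices all Arrow--Debreu securities almost correctly in a single auction, at bounded cost to the noise traders. Information efficiency can thus depend on features of the payoffs that contribute almost nothing to their variance.

Two questions remain open here. Our revelation argument covers the symmetric equilibria of the finite-dimensional game that we construct, and we do not know whether asymmetric equilibria can reveal less. We have also proved existence only after an arbitrarily small perturbation, and not for every given payoff family.

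\end{document}
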